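# Frames and Grids under Linear Constraints: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Price and Coope for frame-based direct search with or without linear constraints. No hypothesis is added to theirs. In outline, the iterates are bounded, the function values are bounded below, the frame size tends to zero, the descent threshold does so faster, and the frames are bounded, aligned with the nearby constraints in a repeatable way, and do not collapse in the limit. At a cluster point of the frame centers near which the objective is Lipschitz, the Clarke derivative is then nonnegative along every limiting direction. These directions include generators of the cone of feasible directions, so the point is stationary if the objective is strictly differentiable there. The main simplification is geometric: one identity proves that the frames constructed by Price and Coope are aligned, whether or not the constraints are degenerate.

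**Key words.** derivative-free optimization, frame-based methods, linear constraints, degeneracy, nonsmooth convergence analysis

**AMS subject classifications.** 90C56, 65K05

## 1. Introduction

This paper concerns the convergence of direct search methods for the problem

$$
\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\mathbb R^n:\ a_i^Tx+b_i=0\ \ (1\le i\le q),\quad a_i^Tx+b_i\le 0\ \ (q<i\le \ell)\},\tag{1.1}
$$

where $f$ takes values in $\mathbb R\cup\{+\infty\}$. The unconstrained problem is the case $\ell=0$.

Torczon [13] proved convergence of pattern search for smooth objectives, and Lewis and Torczon [8] adapted the search directions to linear constraints. Audet and Dennis [1] brought Clarke's derivative [3] into the analysis. Coope and Price studied methods based on frames [4] and on unrelated grids [5]. In [10] Price and Coope placed both kinds of method in one template and proved the theorem considered here. Later, Kolda, Lewis, and Torczon [7] related a measure of stationarity to the step length for smooth linearly constrained problems, and Roberts and Royer [11] obtained polling sets and complexity bounds for polyhedral constraints. These later papers work with different algorithms and hypotheses. A survey is given in [6].

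The proof in [10] has three parts: a Lipschitz estimate, a passage to the limit in the frames, and a proof that the constructed frames are aligned with the constraints.

The first part is already brief. We write it as a single inequality, in a form that is standard (see [2, Proposition 3.9] and [14]), and claim nothing new for it. For the second part we keep the division of a frame, made in [10], into fixed and free directions. Alignment turns out to involve only the fixed directions, so it passes to the limit at once. No auxiliary radii or families of limit sets are needed.

The largest saving is in the third part. In [10], independent constraint normals are handled by a change of basis. Dependent normals receive a separate argument, which cuts each cone down to a polytope and appeals to the description of a cone by the vertices of such a section. Here both arguments are replaced by an induction whose only step is the identity

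$$
(\beta-\alpha)\,d=(u-\alpha d)+(\beta d-u).
$$

Neither the Minkowski–Weyl theorem nor Farkas's lemma is used. Induction on the support of a vector is an idea taken from Rockafellar's theory of elementary vectors [12]. The closest proof we know is that of Müller and Regensburger [9, Lemma 2 and Theorem 3], and a two-sided splitting also occurs in their Proposition 5. Their induction first finds a vector of minimal support whose signs agree with those of $d$, and then subtracts a multiple of it. The version below skips the first stage, because $u$ may have any signs and its support need not be minimal.

Sections 2 and 3 define the frames and the template. Section 4 proves the convergence theorem for any aligned frames satisfying Assumption 3.1. Section 5 shows that the frames built in [10] are aligned, and section 6 concludes.

## 2. Positive spanning sets and frames

For a finite set $X\subset\mathbb R^n$, let $\operatorname{pos}X$ be the set of its nonnegative combinations, with $\operatorname{pos}\emptyset=\{0\}$. We say that $X$ *generates*, or *positively spans*, $\operatorname{pos}X$.

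Let $I_0=\{1,\dots,q\}$. All sets of constraint indices called $I$, $J$, or $W$ are understood to contain $I_0$. Define

$$
\begin{aligned}
C(I)&=\{v:\ a_i^Tv=0\ \ (i\in I_0),\quad a_i^Tv\le0\ \ (i\in I\setminus I_0)\},\\
N(I)&=\{v:\ a_i^Tv=0\ \ (i\in I)\}.
\end{aligned}
$$

If $I$ indexes the constraints active at $x\in\Omega$, then $C(I)$ is the cone of feasible directions at $x$.

A *direction set* for a *working set* $W$ is a finite set $V=F\cup Y$ of nonzero vectors with $\operatorname{pos}Y=N(W)$. We call $F$ the fixed part and $Y$ the free part. The set $V$ is *aligned* with $W$ if

$$
\operatorname{pos}\big(V\cap C(I)\big)=C(I)\qquad\text{for every } I\subseteq W.
$$

Since $\operatorname{pos}Y=N(W)\subseteq C(I)$, this is the same as

$$
\operatorname{pos}\big(F\cap C(I)\big)+N(W)=C(I)\qquad\text{for every } I\subseteq W,\tag{2.1}
$$

in which $Y$ does not appear. Without constraints one takes $F=\emptyset$, and $V=Y$ positively spans $\mathbb R^n$.

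The *frame* with center $z\in\Omega$, size $h>0$, and direction set $V$ consists of the points $z+hv$, $v\in V$. It is *$\epsilon$-quasi-minimal* if

$$
f(z+hv)\ge f(z)-\epsilon\qquad\text{whenever } v\in V \text{ and } z+hv\in\Omega.\tag{2.2}
$$

Ignoring infeasible points in (2.2) is equivalent to the barrier used in [10].

## 3. The algorithm template

The index $k$ counts iterations, and $m$ counts quasi-minimal frames. Stopping tests are left out, and all runs are assumed to be infinite.

**Algorithm Template.**

1. Choose $x^{(0)}\in\Omega$ and $\delta>0$, and put $k=m=1$.
2. Choose a number $E_m\ge0$ and an *admissible set* $G_m\subseteq\mathbb R^n$. If $E_m=0$, each bounded subset of $\Omega$ must meet $G_m$ in a finite set.
3. Choose $h^{(k)}>0$ and $\epsilon^{(k)}\ge E_m$.
4. By any finite process, find $x^{(k)}\in\Omega$ such that either
   - (a) $x^{(k)}\in G_m$ and $f(x^{(k)})<f(x^{(k-1)})-\epsilon^{(k)}$; or
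   - (b) $f(x^{(k)})\le f(x^{(k-1)})$, and $x^{(k)}$ is the center of an $\epsilon^{(k)}$-quasi-minimal frame of size $h^{(k)}$. The direction set must be aligned with a working set containing every $i$ for which $|a_i^Tx^{(k)}+b_i|\le\delta$.
5. After (a), increase $k$ by one and return to step 3. After (b), record the center, size, threshold, working set, and direction set as $z_m$, $h_m$, $\epsilon_m$, $W_m$, and $V_m=F_m\cup Y_m$. Then increase $k$ and $m$ by one and return to step 2.

This includes Templates D and E of [10]. Descent in (a) is strict, as in Template E and the text of [10], and $\delta$ is positive, as in [10, (5.2)]. The original templates also bound $h^{(k)}$ below between frames and require $G_m$ to contain a frame about each point. Those provisions give a way to finish step 4, since evaluating an aligned frame in $G_m$ about $x^{(k-1)}$ ends in (a) or (b). They are not needed in the proofs.

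**Assumption 3.1.**

- (a) The sequence $\{x^{(k)}\}$ is bounded, and $\{f(x^{(k)})\}$ is bounded below.
- (b) Both $h^{(k)}$ and $\epsilon^{(k)}/h^{(k)}$ tend to zero.
- (c) There is a constant $K$ with $\|v\|\le K$ for all $v\in V_m$ and all $m$.
- (d) The fixed part depends only on the working set: $F_m=F(W_m)$.
- (e) The sets $Y_m$ are ordered and have bounded cardinality. If $W_m=W$ along a subsequence on which $Y_m$ converges member by member to $Y$, then $\operatorname{pos}Y=N(W)$.

Parts (a) and (b) follow from [10, Assumption 4.2]. Parts (c)–(e) follow from [10, Assumption 5.3], or from [10, Assumption 2.1] when there are no constraints. Indeed, the free part in [10] is $S\,\mathcal U_+^{(m)}$. Here $\mathcal U_+^{(m)}$ is a positive basis, with at most $2n$ members, of a coordinate subspace, and $S$ is an invertible matrix, determined by $W$, which maps that subspace onto $N(W)$. Limits of the $\mathcal U_+^{(m)}$ are assumed there to be positive bases, which gives (e). All directions are understood after any rescaling used to enforce (c).

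## 4. The main convergence results

We begin with the existence of quasi-minimal frames.

**Theorem 4.1.** *In any run of the template, step 4(b) occurs infinitely often, or the iterates are unbounded, or $f(x^{(k)})\to-\infty$.*

*Proof.* Suppose $m$ is eventually constant, so that every later iteration ends in 4(a). If $E_m>0$, each such iteration lowers $f$ by more than $E_m$, and $f(x^{(k)})\to-\infty$. If $E_m=0$, the later iterates are distinct points of $G_m\cap\Omega$, and so are unbounded by step 2. $\square$

For $f$ Lipschitz near $z$, Clarke's derivative [3] is

$$
f^\circ(z;v)=\limsup_{y\to z,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t}.
$$

Such a function is *strictly differentiable* at $z$ if $f^\circ(z;\cdot)$ is linear. In that case $f^\circ(z;v)$ is the ordinary directional derivative $\nabla f(z)^Tv$, because the difference quotients at $z$ have upper limit at most $f^\circ(z;v)$ and lower limit at least $-f^\circ(z;-v)$.

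A vector $v$ is a *limiting direction* at $z$ if, along some subsequence, $z_m\to z$ and there are vectors $v_m\to v$ with

$$
f(z_m+h_mv_m)\ge f(z_m)-\epsilon_m.\tag{4.1}
$$

The $v_m$ may be frame directions, or may come from any other points tried in step 4.

**Theorem 4.2.** *Let Assumption 3.1 hold. Then $\{z_m\}$ is an infinite bounded sequence. Let $z$ be any of its cluster points, and let $T$ be the cone of feasible directions at $z\in\Omega$.*

- (i) *If $f$ is Lipschitz near $z$, then $f^\circ(z;v)\ge0$ for every limiting direction $v$ at $z$.*
- (ii) *The cone $T$ is generated by finitely many limiting directions at $z$. They can be obtained, along one subsequence with constant working set, as limits of vectors $v_m\in V_m$ with $z_m+h_mv_m\in\Omega$.*
- (iii) *If $f$ is strictly differentiable at $z$, then $\nabla f(z)^Td\ge0$ for every $d\in T$.*

*Proof.* The first claim follows from Theorem 4.1 and Assumption 3.1(a), and $z\in\Omega$ because $\Omega$ is closed.

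(i) Let $M$ be a Lipschitz constant for $f$ near $z$. Along the subsequence defining $v$, replacing $v_m$ by $v$ in (4.1) gives, for large $m$,

$$
\frac{f(z_m+h_mv)-f(z_m)}{h_m}\ \ge\ -\frac{\epsilon_m}{h_m}-M\|v_m-v\|.
$$

The right side tends to zero, and the upper limit of the left side is at most $f^\circ(z;v)$.

(ii) There are finitely many working sets, and the $Y_m$ are bounded in cardinality and norm. Hence we may pass to a subsequence with $z_m\to z$, $W_m=W$, and $Y_m\to Y$. Let $I$ index the constraints active at $z$, so that $T=C(I)$. Their residuals at $z_m$ tend to zero, and therefore $I\subseteq W$. By (2.1) and Assumption 3.1(d) and (e),

$$
T=\operatorname{pos}\big(F(W)\cap T\big)+N(W)=\operatorname{pos}\big((F(W)\cap T)\cup Y\big).
$$

These generators are the limits of the members $v_m$ of $(F(W)\cap T)\cup Y_m$, which is a subset of $V_m\cap T$. Each point $z_m+h_mv_m$ satisfies the constraints in $I$, since $z_m\in\Omega$ and $v_m\in C(I)$. For large $m$ it also satisfies the other constraints, since they hold strictly at $z$ and $z_m+h_mv_m\to z$. Thus (2.2) gives (4.1), and the generators are limiting directions.

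(iii) By (i) and (ii), the linear function $f^\circ(z;\cdot)$ is nonnegative on a set of generators of $T$, and hence on $T$. $\square$

### 4.1. The unconstrained case

When $\ell=0$ the cone $T$ is the whole space.

**Corollary 4.3.** *Let $\ell=0$, let Assumption 3.1 hold, and let $f$ be Lipschitz near a cluster point $z$ of $\{z_m\}$. Then every open halfspace $\{v:w^Tv<0\}$, $w\ne0$, contains a vector $v$ with $f^\circ(z;v)\ge0$. If $f$ is strictly differentiable at $z$, then $\nabla f(z)=0$.*

*Proof.* The vector $-w$ is a nonnegative combination of the generators in Theorem 4.2(ii), so one of them has $w^Tv<0$. Part (i) applies to it. For the last claim, take $d=-\nabla f(z)$ in part (iii). $\square$

### 4.2. Relation to the original statements

The results of [10] are recovered as follows.

| Statement in [10] | Statement here |
|---|---|
| Theorem 4.1 | Theorem 4.1 |
| Theorems 4.3 and 5.5 | Theorem 4.2(i) |
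| Corollaries 4.4 and 4.5 | Corollary 4.3 |
| Theorem 5.6 | Theorem 4.2(ii) |
| Theorem 5.7 | Theorem 4.2(iii) |

Theorem 5.5 of [10] is read with the Lipschitz hypothesis on which its proof relies. The directions in Theorem 4.2(ii) meet conditions (i)–(iv) of [10, Definition 5.4] as they stand. They meet the remaining three conditions for any sufficiently small radius, once finitely many terms are discarded.

Template D allows an arbitrary set $\Omega$, with positive bases of $\mathbb R^n$ as direction sets. Such a run is a run of the template above with $\ell=0$ and with $G_m\cap\Omega$ as the admissible set, so it is covered too. The proofs also apply to the direction-dependent thresholds of [10, section 4.3], with $\epsilon_m$ taken as their supremum. The separate result on dense searches [10, Theorem 4.6] is not part of the theorem treated here.

## 5. Generating aligned frames

It remains to show that aligned direction sets exist, and that those constructed in [10] are among them. Fix a working set $W$, write $N=N(W)$, and define the *support* of a vector by

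$$
\sigma(v)=\{i\in W:\ a_i^Tv\ne0\}.
$$

Thus $\sigma(v)$ is empty exactly when $v\in N$. No independence of the normals is assumed.

**Theorem 5.1.** *Let $F\cup Y$ be a direction set for $W$. Suppose that for each $d\in N(I_0)\setminus N$ there is a vector $u$ with $\emptyset\ne\sigma(u)\subseteq\sigma(d)$ such that $F$ contains a positive multiple of $u$ and a positive multiple of $-u$. Then $F\cup Y$ is aligned with $W$.*

*Proof.* Fix $I\subseteq W$, and put $C=C(I)$ and $P=\operatorname{pos}((F\cup Y)\cap C)$. Then $P\subseteq C$. We show that every $d\in C$ lies in $P$, by induction on $|\sigma(d)|$. If $\sigma(d)$ is empty, then $d\in N=\operatorname{pos}Y\subseteq P$.

Otherwise take $u$ as in the hypothesis, and put $\rho_i=a_i^Tu/a_i^Td$ for $i\in\sigma(d)$. Let $\alpha$ and $\beta$ be the least and greatest members of $\{0\}\cup\{\rho_i: i\in\sigma(d)\}$. Some $\rho_i$ is nonzero, so $\alpha<\beta$. Now

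$$
(\beta-\alpha)\,d=(u-\alpha d)+(\beta d-u).\tag{5.1}
$$

For $i\in\sigma(d)$, the products of $a_i$ with the two terms on the right are

$$
(\rho_i-\alpha)\,a_i^Td\qquad\text{and}\qquad(\beta-\rho_i)\,a_i^Td,
$$

which are nonnegative multiples of $a_i^Td$. For all other $i\in W$ the products vanish. Hence both terms lie in $C$, and their supports lie in $\sigma(d)$.

If $\alpha=0$, the first term is $u$, which is then a positive multiple of a member of $F\cap C$. If $\alpha\neq0$, then $\alpha=\rho_i$ for some $i$, so the first term has smaller support than $d$ and the induction hypothesis applies. Either way the first term lies in $P$. The same argument with $\beta$ and $-u$ puts the second term in $P$. By (5.1), $d\in P$. $\square$

Let the *rank* of an index set be the rank of its normals, and let $W$ have rank $r$. If $J\subseteq W$ has rank $r-1$, then $N(J)$ has dimension one more than $N$. Choose any $u_J\in N(J)\setminus N$.

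**Corollary 5.2.** *Let $F\cup Y$ be a direction set for $W$. If $F$ contains positive multiples of $u_J$ and $-u_J$ for every $J\subseteq W$ of rank $r-1$, then $F\cup Y$ is aligned with $W$.*

*Proof.* Let $d\in N(I_0)\setminus N$. The set $W\setminus\sigma(d)$ contains $I_0$. Its rank is less than $r$, because $d$ is orthogonal to its normals but not to all those of $W$. Enlarge it within $W$ to a set $J$ of rank $r-1$. Then $\emptyset\ne\sigma(u_J)\subseteq W\setminus J\subseteq\sigma(d)$, and Theorem 5.1 applies. $\square$

This covers both constructions of [10]. For independent normals, the sets $J$ are $W\setminus\{i\}$ with $i\in W\setminus I_0$. One may take for $u_J$ a vector $s_i$ with $a_i^Ts_i=1$ and $a_j^Ts_i=0$ for all other $j\in W$. This gives the set in [10, (5.8)].

For dependent normals, [10] uses a pair $\pm v$ for each choice of $r-1$ independent constraints that includes the equalities, redundant equalities having been removed. Every $J$ of rank $r-1$ contains such a choice with the same null space, so the corresponding $v$ serves as $u_J$. In [10] these vectors are taken in the span of the inequality normals. When equalities are present, those normals should first be projected onto $N(I_0)$, which changes none of the cones $C(I)$. The corollary itself allows any choice of $u_J$.

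Parts (c)–(e) of Assumption 3.1 can always be met with $K=1$. Choose unit vectors $\pm u_J$ once for each working set, and let $Y_m$ consist of any orthonormal basis of $N(W_m)$ together with its negatives.

## 6. Concluding remarks

Under Assumption 3.1, the convergence theorem of [10] follows from one Lipschitz inequality and one passage to a subsequence. The alignment of the constructed frames follows from the identity (5.1), which makes no distinction between independent and dependent constraints.

The simplification concerns the proof and not the cost of the method, since a degenerate working set may still need many directions $u_J$. As in [10], the conclusion for a merely Lipschitz objective is restricted to limiting directions. Stationarity over the whole cone of feasible directions is asserted only under strict differentiability.
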